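# Limits on the tightness of lower bounds for Dynamic Time Warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor search under Dynamic Time Warping (DTW) relies on cheap lower bounds. LB_Keogh, LB_Improved and LB_Petitjean gain successively greater tightness in time linear in the series length $\ell$ and independent of the window $w$. Each can be written as a sum of $O(\ell)$ simple nonnegative terms that compare features precomputed from the two series separately. We determine how far this design can be taken, measured by average tightness on white noise. A new linear time bound, LB_Gram, has tightness $\Omega(1/\log w)$ on quantized noise, where LB_Petitjean and LB_Webb have $O(1/w)$. Conversely, every bound of this design has tightness $O((\log\log w)^2/\log w)$, whatever its features and however long they take to compute. This limit is unconditional, and also holds for Gaussian and uniform noise. With $k\ell$ terms, the best tightness on quantized noise is $\log k/\log w$, up to powers of $\log\log w$.

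## 1. Introduction

Dynamic Time Warping compares two time series by finding their cheapest alignment. As this is expensive, search procedures first try to reject each candidate with a lower bound. Webb and Petitjean [1] introduced two such bounds, LB_Petitjean and LB_Webb. They presented the first as the tightest then known with running time linear in $\ell$ and independent of $w$. The second gains speed by using envelopes of envelopes, which can be stored with each series in advance.

Their criterion is the ratio of the bound to DTW, averaged over pairs of series. On noisy data this can be small: they report 0.038 for LB_Petitjean on ShapeletSim. Their work thus raises a question. If one may precompute anything at all from each series, how tight can a linear number of comparisons be?

We study this question for white noise, and call bounds of this form *separable*. The results are as follows, for pointwise cost $|x-y|^p$ with $p\in\{1,2\}$.

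| Bound | Quantized noise | General noise |
|---|---|---|
| LB_Keogh, LB_Improved, LB_Enhanced, LB_Petitjean, LB_Webb, BGLB | $O(1/w)$ | $O(1/\sqrt w)$ |
| LB_Gram (Theorem 1) | $\Omega(1/\log w)$ | $\Omega(1/(\log w)^{1+p})$ |
| Every separable bound with $O(\ell)$ terms (Theorem 3) | $O((\log\log w)^2/\log w)$ | $O((\log\log w)^2/\log w)$ |

The dependence on the window can therefore be improved from polynomial to polylogarithmic, but it cannot be removed. For quantized noise the optimum is $(\log w)^{-1+o(1)}$.

The limit rests on an example (Theorem 2). We construct two white noise series whose expected DTW distance is $o(\ell)$, although every feature of one is almost uncorrelated with every feature of the other.

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 presents LB_Gram. Section 5 proves the limit, and Section 6 examines the role of its assumptions. Section 7 concludes.

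## 2. Problem description

Let $A,B\in\mathbb R^\ell$ and $\delta(x,y)=|x-y|^p$, with $p\in\{1,2\}$. A *warping path* is a sequence of *alignments* $(i,j)$ from $(1,1)$ to $(\ell,\ell)$, with steps $(1,0)$, $(0,1)$ or $(1,1)$. Paths for series of unequal length are defined likewise. $\mathrm{DTW}_w(A,B)$ is the least value of $\sum\delta(A_i,B_j)$ over paths on which $|i-j|\le w$. A *lower bound* is a function $F$ with $0\le F(A,B)\le \mathrm{DTW}_w(A,B)$ for all $A$ and $B$.

Fix a distribution $\mu$ on $\mathbb R$ with finite fourth moment and at least three points in its support. *White noise* has independent elements with distribution $\mu$. It is *quantized* if the support is finite. The *tightness* of $F$ is

$$\tau(F)=\mathbb E\left[\frac{F(A,B)}{\mathrm{DTW}_w(A,B)}\right],$$

where $A$ and $B$ are independent white noise series and $0/0=0$.

A *test* of dimension $s$ returns the sign ($-$, $0$ or $+$) of $\langle f(A),g(B)\rangle$, for arbitrary maps $f,g:\mathbb R^\ell\to\mathbb R^s$. A *term of complexity* $s$ is a function $T(A,B)\ge0$ such that, for each $t>0$, whether $T>t$ is determined by at most $s$ tests of dimension $s$. The tests may depend on $t$. For $k\ge1$, a lower bound is **$(k,s)$-separable** if it is a sum of at most $k\ell$ terms of complexity $s$.

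Call any real function of a single series a *feature*. Every polynomial in features of $A$ and $B$ is an inner product of vectors of monomials. Hence a nonnegative term has bounded complexity if it is computed from features by a bounded number of additions, subtractions, multiplications and comparisons. Different terms may use different features, and features may depend on $\ell$, $w$ and $\mu$. Nonnegativity is the property that permits early abandoning.

Throughout, $w\le\ell$ and $w$ exceeds a constant depending on $\mu$. All functions are Borel, and logarithms are natural unless marked. The positive constants $c$ and $C$ depend only on $\mu$ and may change between uses. $C_s$ may also depend on $s$.

## 3. Key existing bounds

The envelopes $\mathbb U^S_i$ and $\mathbb L^S_i$ are the maximum and minimum of $S_j$ over $|j-i|\le w$. LB_Keogh [2] is $\sum_i\delta(A_i,\Omega_i)$, where

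$$\Omega_i=\min\big(\mathbb U_i^B,\max(A_i,\mathbb L_i^B)\big)$$

is the *projection*. It is separable, with an absolute constant $s$.

LB_Improved [3] and LB_Petitjean [1] add a term for each $B_j$ outside the envelopes of $\Omega$. These envelopes depend on both series, but they can be eliminated.

**Observation 1.** *Let $M_j=\max(\mathbb U^A_j,\mathbb U_j^{\mathbb L^B})$. Then $B_j>\mathbb U_j^\Omega$ if and only if $B_j>M_j$, and in that case $\mathbb U^\Omega_j=M_j$. The symmetric statement holds for lower envelopes.*

**Proof.** If $|i-j|\le w$, then $\mathbb U_i^B\ge B_j$. Hence $\min(B_j,\Omega_i)=\min(B_j,\max(A_i,\mathbb L^B_i))$. Maximizing over $i$ gives $\min(B_j,\mathbb U_j^\Omega)=\min(B_j,M_j)$. ∎

When $B_j>M_j$, LB_Improved therefore adds $\delta(B_j,M_j)$, and LB_Petitjean adds $\delta(B_j,\mathbb U_j^A)-\delta(M_j,\mathbb U_j^A)$. The left and right paths of LB_Petitjean form one further term in twelve elements. Both bounds are thus $(2,s)$-separable for an absolute constant $s$.

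Both are also at most

$$\mathrm{LB\_Keogh}(A,B)+\mathrm{LB\_Keogh}(B,A)+\text{a boundary term of expectation }O(1).$$

By their definitions, so are LB_Webb [1], LB_Enhanced with a fixed number of bands [4], and the recent edge cover bound BGLB [5].

On white noise, $A_i$ lies outside the envelopes of $B$ with probability at most $2/(w+1)$, by exchangeability. Its term is at most $\delta(A_i,B_i)$. All these bounds therefore have expectation $O(\ell/w)$ when $\mu$ has bounded support, and $O(\ell/\sqrt w)$ in general by Cauchy–Schwarz. Together with (3) below, this gives the first row of the table.

The diminishing value of tighter bounds has been argued empirically [6]. There are also worst case limits for DTW, including conditional hardness of computing [7] and approximating it [8], and communication lower bounds [9]. Communication bounds do not apply directly here, because $O(\ell)$ features can describe a whole series.

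The closest arguments to ours concern edit distance. Khot and Naor [10] and Krauthgamer and Rabani [11] combine noise, shifts and Fourier analysis to bound the distortion of an embedding into $L_1$. The logarithmic bound of [11] uses uniformly random strings. However, it concerns a single map applied to both strings, and envelope bounds do not have this form. Andoni and Krauthgamer [12] use shifts at many scales to treat short communication protocols and squared Euclidean embeddings, on specially designed pairs. The worst case $L_1$ distortion is now known up to a constant in the exponent [13]. We borrow the use of noise with shifts from [10–12]. Our additional step is to show that few features survive this perturbation, and then to make all the survivors uninformative at negligible cost.

## 4. The LB_Gram lower bound

An envelope discards the order of the values in a window. LB_Gram instead looks for short patterns of $A$ that occur nowhere nearby in $B$. It adapts the $q$-gram and neighborhood filters of string matching [14, 15], with a Bloom filter [16] for storage. Rounding values and working with runs appear in Kuszmaul's DTW algorithms [17]. Hashed grams have also been used for approximate DTW search [18].

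Given thresholds $t_1<t_2$, the *letter* of a value is the number of thresholds below it. Given $\eta>0$, a value is *safe* if it is at least $\eta$ from both thresholds. Aligning a safe value with a value of a different letter costs at least $\eta^p$.

Fix three support points of $\mu$. We take one threshold from the middle third of each of the two intervals between them. Every letter then has probability at least some constant $\beta>0$.

For any $\gamma\in(0,1]$, we can make the probability of an unsafe value at most $\gamma$ with $\eta\ge c\gamma$. To do so, cut each middle third into $\lceil2/\gamma\rceil$ equal intervals and use the midpoint of the one whose interior has least mass. For quantized noise, thresholds that avoid the support make every support point safe with a constant $\eta$.

The *word* of a series is its sequence of letters, with each run of equal letters collapsed to one. Its *$q$-gram* is the first $q$ letters of its word, if there are that many. For an integer $r$ with $0\le 2r\le q$, two strings of $q$ letters are *$r$-close* if they have a common subsequence of length $q-2r$. The number of strings that are $r$-close to a given one is at most

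$$V=\binom q{2r}^2 9^r .$$

Thus $V=1$ if $r=0$, and $V\le(3q/r)^{4r}$ otherwise.

**Observation 2.** *Suppose that a warping path of $X$ and $Y$ has at most $r$ alignments with different letters, and that the word of $X$ has at least $q+2r$ letters. Then $X$ and $Y$ both have $q$-grams, and these are $r$-close.*

**Proof.** Reading the letters along the path gives two strings of equal length, which collapse to the two words. Delete the positions where they differ, and let $z$ be the collapse of the common remainder. Deleting one letter from a string deletes at most two from its collapse. So $z$ arises from each word by at most $2r$ deletions. Hence $z$, and therefore the word of $Y$, has at least $q$ letters. The first $q-2r$ letters of $z$ are a subsequence of both $q$-grams. ∎

We need two facts about white noise of length $n\ge2$. First, its word is an initial part of a Markov chain whose transition probabilities are at most $1-\beta$. For every string $u$, therefore,

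$$\Pr[\text{the $q$-gram exists and equals }u]\le e^{-\beta(q-1)}.\tag{1}$$

Second, each of $\lfloor n/2\rfloor$ disjoint adjacent pairs independently has different letters with probability at least $2\beta$. By Hoeffding's inequality,

$$\Pr[\text{the word has fewer than }\beta n/4\text{ letters}]\le e^{-cn}.\tag{2}$$

**Observation 3.** *For independent white noise series, $\mathbb E\,\mathrm{DTW}_w\le C\ell$ and $\Pr[\mathrm{DTW}_w<c\ell]\le Ce^{-c\ell}$. Hence every lower bound satisfies*

$$\tau(F)\le C\,\mathbb EF/\ell+Ce^{-c\ell}.\tag{3}$$

**Proof.** The diagonal path gives the first claim.

For the second, fix a small constant $\gamma\le\beta/64$ and choose the thresholds for it. Except with exponentially small probability, the two series contain at most $3\gamma\ell$ unsafe elements in total, and the word of $A$ has at least $\beta\ell/4$ letters.

Suppose that this holds and that some path costs less than $\gamma\eta^p\ell$. Fewer than $\gamma\ell$ of its alignments have different letters and a safe element. At most $3\gamma\ell$ have two unsafe elements, since each such alignment contains an element that no earlier one does. Observation 2 applies with $r=\lfloor4\gamma\ell\rfloor$ and $q=\lfloor\beta\ell/8\rfloor$. By (1), the two $q$-grams are $r$-close with probability at most $(3q/r)^{4r}e^{-\beta(q-1)}$. This is exponentially small in $\ell$ when $\gamma$ is small enough. ∎

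The bound uses a block length $b$ and a hash function $h$ from strings of $q$ letters to $\{1,\dots,m\}$. Cut $A$ into $\lfloor\ell/b\rfloor$ *blocks* of $b$ elements, ignoring any remainder. A block is *usable* if all its values are safe and its word has at least $q+2r$ letters. Also cut the indices into *segments* of length $w$, of which the last may be shorter. For a segment $e$ and a hash value $v$, define two features.

- $f_{e,v}(A)$ is the number of usable blocks that start in $e$ and whose $q$-gram hashes to $v$.
- $g_{e,v}(B)=0$ if $v=h(u)$ for some $u$ that is $r$-close to the $q$-gram of a suffix $\langle B_j,\dots,B_\ell\rangle$, with $j$ in $e$ or an adjacent segment. Otherwise $g_{e,v}(B)=1$.

**Theorem 1.** *For every choice of the parameters,*

$$\mathrm{LB\_Gram}(A,B)=(r+1)\,\eta^p\sum_{e,v}f_{e,v}(A)\,g_{e,v}(B)$$

*is a lower bound on $\mathrm{DTW}_w(A,B)$.*

*Let $q=1+\lceil\beta^{-1}\log(12w^2)\rceil$, and let $r$ satisfy $0\le2r\le q$ and $V\le w$. The other parameters can be chosen so that LB_Gram is $(24V,2)$-separable and*

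$$\tau(\mathrm{LB\_Gram})\ge\begin{cases}c(r+1)/\log w&\text{for quantized noise,}\\ c(r+1)/(\log w)^{1+p}&\text{in general.}\end{cases}$$

**Proof.** Fix a path within the window and a block counted by the sum, starting in segment $e$. The alignments of this block form a warping path between the block and some $\langle B_j,\dots,B_{j'}\rangle$. The index $j$ lies in $e$ or an adjacent segment. If at most $r$ of these alignments had different letters, Observation 2 would give $g_{e,v}(B)=0$ for the block's hash value $v$. So they cost at least $(r+1)\eta^p$. Different blocks use different alignments, which proves the first claim.

For the second, take $b=\lceil8q/\beta\rceil$, $\gamma=1/(8b)$ and $m=12wV$. There are $\lceil\ell/w\rceil m\le24V\ell$ terms. Each is a product of two features, and so has complexity 2.

Draw $h$ from a universal family [19], in which two distinct strings collide with probability at most $1/m$. A block fails to be counted only in the following cases.

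1. It contains an unsafe value. This has probability at most $1/8$.
2. Its word is too short. As $\beta b/4\ge q+2r$, this has probability at most $1/8$ by (2).
3. Its $q$-gram is $r$-close to that of one of at most $3w$ suffixes. By (1), this has probability at most $3wVe^{-\beta(q-1)}\le1/4$.
4. Its $q$-gram collides under $h$ with one of at most $3wV$ other strings. This has probability at most $1/4$.

Put $M=(r+1)\eta^p\lfloor\ell/b\rfloor$. For some fixed $h$, the bound has expectation at least $M/4$, and it never exceeds $M$. By Markov's inequality, $\Pr[\mathrm{DTW}_w>C\ell]\le1/8$ for large enough $C$. Hence

$$\tau\ge \frac{M}{8C\ell}\ge\frac{c(r+1)\eta^p}{\log w}.$$

Finally, $\eta\ge c/\log w$ in general, and $\eta$ is constant for quantized noise. ∎

**Notes.** Only the tightness depends on the noise model. The bound is valid for all real series.

For $r=0$, a $q$-gram occupies $O(\log w)$ bits and can be hashed in constant time on a word RAM. One right-to-left scan of $B$ gives the $q$-grams of all its suffixes, and hence the table $g$. One scan of $A$ lists the pairs $(e,v)$ of its usable blocks. Each series is thus prepared in $O(\ell)$ time, after which each pair needs only $O(\ell/\log w)$ table look-ups.

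The maximum of LB_Gram and LB_Petitjean therefore stays in the complexity class of [1], and is never less tight than LB_Petitjean.

## 5. The limit on separable lower bounds

The *maximal correlation* of random series $X$ and $Y$ is the supremum of $|\mathbb E f(X)g(Y)|$ over features with mean 0 and variance 1. We first construct a pair that is close under DTW and has small maximal correlation. We then use it to limit separable bounds.

### 5.1 Close series with almost uncorrelated features

The first observation says that a small change to white noise can remove all its information about a variable of low entropy.

**Observation 4.** *Let $X\sim\mu^n$ be jointly distributed with a discrete variable $W$ of entropy $H$. On an extended probability space, there is $\tilde X\sim\mu^n$, independent of $W$, with*

$$\mathbb E\sum_i\delta(X_i,\tilde X_i)\le Cn(H/n)^{1/4}.$$

**Proof.** Marton's inequality [20; 21, Chapter 8] states that any law $\nu$ on $\mathbb R^n$ can be coupled with $\mu^n$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(\nu\|\mu^n)/2}$. Apply it to the law of $X$ given each value of $W$. The resulting $\tilde X$ has law $\mu^n$ given every such value.

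The average divergence is the mutual information $I(X;W)\le H$. By Jensen's inequality, at most $\sqrt{nH/2}$ coordinates differ in expectation. The fourth moment assumption gives $\mathbb E\,\delta(X_i,\tilde X_i)^2\le C$. Cauchy–Schwarz now bounds the expected cost by $(nH/2)^{1/4}(Cn)^{1/2}$. ∎

Next we need a random warp that stretches time only slightly but is hard to predict. Unpredictable paths are due to Benjamini, Pemantle and Peres [22]. We use a variant of the random drift construction of Häggström and Mossel [23].

**Observation 5.** *Let $\Lambda=\lfloor\log_2n\rfloor+1$. There is a random, strictly increasing, integer-valued map $\sigma$ on $\{1,\dots,n\}$ with $j\le\sigma(j)\le(1+1/\Lambda)j$, such that for every $t$,*

$$\sum_{|S|=t}\ \sum_{S'}\Pr[\sigma(S)=S']^2\le(4\Lambda^3)^t.$$

**Proof.** For each dyadic interval $I=\{(v-1)2^a+1,\dots,v2^a\}$ with $0\le a<\Lambda$, draw $\xi_I$ independently and uniformly from $[0,\Lambda^{-2}]$. Put

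$$x_j=\sum_{i\le j}\Big(1+\sum_{I\ni i}\xi_I\Big),\qquad\sigma(j)=\lfloor x_j\rfloor.$$

The increments of $x$ lie in $[1,1+1/\Lambda]$. So $\sigma$ is strictly increasing and obeys the stated bounds.

Let $S=\{j_1<\dots<j_t\}$, $j_0=0$ and $\Delta_u=j_u-j_{u-1}$. The range $(j_{u-1},j_u]$ contains a dyadic interval $I$ with more than $\Delta_u/4$ elements. The variable $\xi_I$ does not affect $\sigma(j_1),\dots,\sigma(j_{u-1})$. Given all the other variables, $x_{j_u}$ is uniform on an interval of length $|I|/\Lambda^2$. So $\sigma(j_u)$ takes any given value with conditional probability at most $4\Lambda^2/\Delta_u$. Consequently,

$$\sum_{S'}\Pr[\sigma(S)=S']^2\le\max_{S'}\Pr[\sigma(S)=S']\le\prod_{u=1}^t\frac{4\Lambda^2}{\Delta_u}.$$

Sum over the gaps, using $\sum_{\Delta=1}^n1/\Delta\le\Lambda$. ∎

**Theorem 2.** *For each $0<\lambda\le1/2$, there is a random pair $(A^*,B^*)$, each with law $\mu^\ell$, that has maximal correlation at most $\lambda$ and satisfies*

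$$\mathbb E\,\mathrm{DTW}_w(A^*,B^*)\le C\ell\,\log(1/\lambda)\,\frac{\log\log w}{\log w}.$$

**Proof.** The maximal correlation of a concatenation of independent pairs is the largest of their maximal correlations [24]. Warping paths can also be concatenated. It therefore suffices to treat a length $n$ with $w/3\le n\le w$, for which the window imposes no constraint.

Let $d$ be the largest integer with $(12\Lambda^5)^d\le n^{1/4}$. It has order $\log w/\log\log w$. Put

$$\theta=\lambda/2,\qquad\varepsilon=\log(1/\theta)/d.$$

We must achieve expected cost $C\varepsilon n$. If $\varepsilon>1$, independent series suffice. So assume $\varepsilon\le1$, which gives $\theta\ge e^{-d}\ge n^{-1/8}$.

Partition $\mathbb R$ into *cells*: intervals of length $1/\Lambda$ covering $[-\Lambda,\Lambda)$, and the two tails. Let $K\le2\Lambda^2+2$ be the number of cells of positive probability. If $X\sim\mu$ and $X'$ is redrawn from $\mu$ within the cell of $X$, then

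$$\mathbb E\,\delta(X,X')\le C/\Lambda,\tag{4}$$

where the fourth moment controls the tails.

*Step 1: warp and add noise.* Draw $Z\sim\mu^n$ and, independently, the map $\sigma$ of Observation 5. Independently *keep* each index $j$ with probability $1-\varepsilon$. Call $j$ *copied* if it is kept and $\sigma(j)\le n$.

For copied $j$, draw $B_j^*$ from $\mu$ conditioned on the cell of $Z_{\sigma(j)}$. For other $j$, draw it from $\mu$. These draws use fresh randomness. As $\sigma$ is injective, $B^*$ has law $\mu^n$, even given $\sigma$ and the kept indices.

*Step 2: few features survive.* Define the contraction $Q$ on $L^2(\mu^n)$ by $(Qg)(Z)=\mathbb E[g(B^*)\mid Z]$. Averaging $g$ within cells leaves $Qg$ unchanged, and $Qg$ depends only on the cells of $Z$. So we may regard $Q$ as a matrix acting on functions of the cells.

Let $1,\chi_1,\dots,\chi_{K-1}$ be an orthonormal basis for functions of the cell of one value. For $S=\{j_1<\dots<j_t\}$ and $\alpha\in\{1,\dots,K-1\}^t$, put $\chi_{S,\alpha}(x)=\prod_u\chi_{\alpha_u}(x_{j_u})$, and call $t$ its *degree*. These products form an orthonormal basis. An index that is not copied contributes a factor of mean zero, so

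$$Q\chi_{S,\alpha}=(1-\varepsilon)^{|S|}\sum_{S'\subseteq\{1,\dots,n\}}\Pr[\sigma(S)=S']\,\chi_{S',\alpha}.$$

Thus $Q$ preserves degree. In degree $t$, it is $(1-\varepsilon)^t$ times the contraction obtained with $\varepsilon=0$. Its norm in degrees above $d$ is therefore at most $e^{-\varepsilon d}=\theta$. By Observation 5, its squared Frobenius norm in degrees up to $d$ is at most

$$\sum_{t=0}^d(K-1)^t(4\Lambda^3)^t\le\sum_{t=0}^d(12\Lambda^5)^t\le2n^{1/4}.$$

The number $J$ of singular values above $\theta$ is then at most $2n^{1/4}/\theta^2\le2\sqrt n$. Let $\varphi_1,\dots,\varphi_J$ be the corresponding orthonormal left singular vectors. For every $g$ of norm at most 1, $Qg$ is within $\theta$ of some $\sum_uc_u\varphi_u$ with $\sum_u c_u^2\le1$.

*Step 3: make the survivors uninformative.* Let

$$W=\big(\lfloor n\varphi_1(Z)\rfloor,\dots,\lfloor n\varphi_J(Z)\rfloor\big).$$

Rounding changes $\sum_u c_u\varphi_u$ by at most $\sqrt J/n\le\theta$. So $(Qg)(Z)$ is within $2\theta$, in $L^2$, of a function of $W$.

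Each coordinate of $W$ is an integer with mean absolute value at most $n+1$. Comparison with a two-sided geometric distribution bounds its entropy by $C\log n$. Hence $W$ has entropy at most $C\sqrt n\log n$. Observation 4 gives $A^*\sim\mu^n$, independent of $W$, with

$$\mathbb E\sum_i\delta(A_i^*,Z_i)\le Cn^{7/8}(\log n)^{1/4}\le Cn/\Lambda.\tag{5}$$

We draw $A^*$ given $Z$ independently of the other randomness in Step 1.

Now let $f$ and $g$ have mean 0 and variance 1. As $f(A^*)$ is orthogonal to every square integrable function of $W$,

$$|\mathbb E f(A^*)g(B^*)|=|\mathbb E f(A^*)(Qg)(Z)|\le2\theta=\lambda.$$

*Step 4: bound the cost.* There are at least $n-n/\Lambda-1$ alignments $(\sigma(j),j)$ with $\sigma(j)\le n$, and they start at $(1,1)$. Complete them to a warping path by adding one alignment for each unused index of either series. This path depends only on $\sigma$.

Apart from the alignments $(\sigma(j),j)$ with $j$ copied, the path has at most $\varepsilon n+2(n/\Lambda+1)$ alignments in expectation. Given $\sigma$ and the kept indices, both series have law $\mu^n$. So each of these alignments has conditional expected cost at most $C$.

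For copied $j$ and $i=\sigma(j)$, use

$$\delta(A_i^*,B_j^*)\le2\delta(A_i^*,Z_i)+2\delta(Z_i,B_j^*).$$

Each $i$ occurs at most once. By (4) and (5), these alignments have total expected cost at most $Cn/\Lambda$. Since $\varepsilon\ge c/\Lambda$, the whole path has expected cost at most $C\varepsilon n$. ∎

### 5.2 From features to terms

A *rectangle* is a set of pairs of the form $\mathcal X\times\mathcal Y$. The next observation is a standard use of geometric cuttings. Probabilities refer to independent $A$ and $B$.

**Observation 6.** *For each $s$ there is a constant $D$ with the following property. If $T$ has complexity $s$, $t>0$ and $a\ge1$, then $\{T>t\}$ contains at most $2^{Da}$ disjoint rectangles that cover it except for a set of probability at most $4^{-a}$.*

**Proof.** The cutting lemma [25, 26] applies to any finite weighted family of hyperplanes in $\mathbb R^s$ and any $\rho>1$. It divides $\mathbb R^s$ into at most $C_s\rho^s$ possibly unbounded simplices, the interior of each meeting hyperplanes of at most a $1/\rho$ fraction of the weight.

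The same holds for a distribution of hyperplanes, with $2/\rho$ in place of $1/\rho$. Indeed, the sets of hyperplanes that meet the interior of a simplex form a semialgebraic family, and so have finite VC dimension. Some finite sample therefore approximates all their probabilities to within $1/\rho$ [27].

For one test, apply this to the hyperplane $\langle\cdot,g(B)\rangle=0$, noting that $g(B)=0$ gives a constant sign. If the sign is not constant on a relatively open face of a simplex, then both strict signs occur there, and the hyperplane meets the interior of the simplex. So $\mathbb R^s$ is covered by at most $C_s\rho^s$ faces, on each of which the sign is constant except with probability $2/\rho$ over $B$.

Classify $A$ by the first face that contains $f(A)$, for each of the $s$ tests. This gives at most $C_s\rho^{s^2}$ classes $\mathcal X$. For each class, let $\mathcal Y$ consist of those $B$ for which all the signs are constant on its faces and imply $T>t$. The rectangles $\mathcal X\times\mathcal Y$ are disjoint, lie in $\{T>t\}$, and miss probability at most $2s/\rho$. Take $\rho=2s\cdot4^a$. ∎

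**Theorem 3.** *Every $(k,s)$-separable lower bound $F$ satisfies*

$$\tau(F)\le C_s\,\frac{(\log k+\log\log w)\,\log\log w}{\log w}.$$

**Proof.** Write $F=\sum_{i=1}^NT_i$ with $N\le k\ell$. Put $u=1/(k\log w)$, so that $Nu\le\ell/\log w$.

For each $i$ and each integer $a\ge1$, let $R_{i,a}$ be the union of the rectangles given by Observation 6 for $\{T_i>2^au\}$. Let $\pi_{i,a}$ be its probability. Define

$$G=\sum_{i,a}2^au\,\mathbf 1_{R_{i,a}}.$$

For every $x\ge0$,

$$x-2u\le\sum_{a\ge1}2^au\,\mathbf 1[x>2^au]\le2x.$$

Also, $\sum_{a\ge1}2^a4^{-a}=1$. It follows that

$$G\le2\,\mathrm{DTW}_w\ \text{ on every pair},\qquad\mathbb EF\le\mathbb EG+3Nu.\tag{6}$$

Let $a_0=\lceil10\log_2(1/u)\rceil$. Write $G=G_{\rm lo}+G_{\rm hi}$, where $G_{\rm lo}$ contains the levels $a\le a_0$.

*Low levels.* Apply Theorem 2 with $\lambda=2^{-(D+1)a_0}$. Taking indicators as features shows that the probability of any rectangle changes by at most $\lambda$ when $(A,B)$ is replaced by $(A^*,B^*)$. Using (6),

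$$\begin{aligned}\mathbb EG_{\rm lo}(A,B)&\le\mathbb EG_{\rm lo}(A^*,B^*)+Nu\lambda\sum_{a\le a_0}2^{(D+1)a}\\&\le2\,\mathbb E\,\mathrm{DTW}_w(A^*,B^*)+2Nu\\&\le C_s\,\ell\,a_0\,\frac{\log\log w}{\log w}.\end{aligned}\tag{7}$$

*High levels.* These are reached so rarely that they carry little information. Let $W$ list, for all $i$ and all $a>a_0$, the rectangle of $R_{i,a}$ that contains $(A,B)$, if there is one. The list is always finite, so $W$ is discrete. It determines $G_{\rm hi}(A,B)$.

With $\pi=\pi_{i,a}$, the entry for $(i,a)$ has entropy at most

$$\pi\log(e/\pi)+Da\pi\le(D+1)a\pi+e^{-a},$$

because $\pi\log(e/\pi)-a\pi$ is maximized at $\pi=e^{-a}$. By (6) and Observation 3, $\sum_{i,a}2^au\,\pi_{i,a}\le C\ell$. Since $a2^{-a}$ is nonincreasing over the positive integers, the entropy of $W$ is at most

$$(D+1)\frac{a_02^{-a_0}}{u}\,C\ell+Ne^{-a_0}\le\frac{C_s\ell}{(\log w)^4}.$$

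Here we used $2^{-a_0}\le u^{10}$ and $a_0\le C/u$.

Apply Observation 4 to $(A,W)$ and to $(B,W)$, obtaining $\tilde A$ and $\tilde B$. The pairs $(W,\tilde A)$ and $(W,\tilde B)$ have the same law. Draw $(W,\tilde X)$ from this law, and then draw $A'$ and $B'$ from the two conditional distributions given it. Then $(A',W)$ has the law of $(A,W)$, and $(B',W)$ has the law of $(B,W)$. Comparing both series with $\tilde X$ along the diagonal gives

$$\mathbb E\,\mathrm{DTW}_w(A',B')\le C_s\ell/\log w.$$

Almost surely, every rectangle $\mathcal X\times\mathcal Y$ listed in $W$ has both $A'\in\mathcal X$ and $B'\in\mathcal Y$. So $G_{\rm hi}(A',B')$ is at least the value determined by $W$. By (6),

$$\mathbb EG_{\rm hi}(A,B)\le2\,\mathbb E\,\mathrm{DTW}_w(A',B')\le C_s\ell/\log w.\tag{8}$$

Combining (3) with (6), (7) and (8) proves the theorem, since $a_0\le C(\log k+\log\log w)$. ∎

**Notes.** The proof also limits pruning. Fix $k$, $s$ and $\gamma>0$, and suppose that the best distance found so far is at least $\gamma\ell$. By Markov's inequality, the probability that $F$ rejects an independent white noise candidate tends to zero as $w$ grows. Yet for small $\gamma$, Observation 3 shows that almost every such candidate has distance well above $\gamma\ell$.

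The limit extends to the maximum of any fixed number of separable bounds, and hence to cascades of them, because the maximum is at most the sum.

## 6. On the effect of the number and form of the terms

Theorems 1 and 3 together show what additional terms can achieve.

**Theorem 4.** *Fix $s\ge2$ and a quantized noise distribution. For $24\le k\le w$, the supremum $\tau^*$ of the tightness of $(k,s)$-separable bounds satisfies*

$$\frac{c}{\log w}\left(1+\frac{\log k}{\log\log w}\right)\le\tau^*\le C_s\frac{(\log k+\log\log w)\log\log w}{\log w}.$$

*Tightness bounded away from zero requires $k\ge w^{\Omega(1/\log\log w)}$. It is attained with $k=w^\alpha$ for every fixed $0<\alpha\le1$.*

**Proof.** The upper bound and the requirement on $k$ follow from Theorem 3. For the lower bound, apply Theorem 1 with $r=\lfloor\log(k/24)/(4\log 3q)\rfloor$, so that $V\le(3q)^{4r}\le k/24$.

For $k=w^\alpha$, take $r=\lfloor\zeta q\rfloor$, with $\zeta>0$ small enough in terms of $\alpha$ and $\beta$. Then $V\le(3q/r)^{4r}\le w^\alpha/24$ for large $w$, and $(r+1)/\log w$ is bounded below. ∎

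Some restriction on the complexity of the terms is necessary, since otherwise DTW itself would be a single term.

For one common form of bound, the number of terms is irrelevant. Suppose that $F(A,B)=\|f(A)-g(B)\|^2$, where $f$ and $g$ map into a Euclidean space of any dimension. They are square integrable, as $F(A,0)$ and $F(0,B)$ are at most the corresponding DTW distances. Under Theorem 2 with $\lambda=1/2$, each coordinate satisfies

$$2\,\mathrm{Cov}\big(f_i(A^*),g_i(B^*)\big)\le\tfrac12(\mathrm{Var}f_i+\mathrm{Var}\,g_i).$$

Hence $\mathbb EF(A,B)\le2\,\mathbb EF(A^*,B^*)$, and $\tau(F)\le C\log\log w/\log w$ in every dimension.

## 7. Conclusions

LB_Petitjean is a linear number of simple comparisons between separately precomputed features. On white noise its tightness decays polynomially with the window. LB_Gram reduces this to polylogarithmic decay in the same complexity class, and no choice of features removes the decay. For quantized noise, the best tightness available to this design is $(\log w)^{-1+o(1)}$.

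Three matters are left open. For continuous noise, we locate the optimal exponent of $\log w$ only between $1$ and $1+p$. Theorem 3 covers separable bounds, and does not extend to terms that cancel or to arbitrary linear time algorithms. Finally, the results are asymptotic, and we have not measured the window size at which LB_Gram becomes useful in practice.
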